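# The Long-Run Price of Stochastic Dominance for I.I.D. Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the least capital from which trading over $H$ periods can produce a wealth that stochastically dominates a compounded reference return. Gross returns are independent and identically distributed over time, bounded, and bounded away from zero. Portfolios lie in a polytope, and the market may be incomplete. We show that power utility functions determine the exponential rate of this price, for both first and second order dominance. Suppose further that the critical power is unique, nondegenerate, nonzero and less than one, and that regularity and nonlattice conditions hold. We then find the price explicitly up to a factor $1+o(1)$, construct nearly optimal strategies, and identify the limiting profile of the utility functions that serve as Lagrange multipliers.

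KEYWORDS: Portfolio optimization, stochastic dominance, utility functions, incomplete markets, turnpike theorems.

## 1 Introduction

Investment performance is usually judged against an index. Dentcheva and Ruszczyński [6] turned this comparison into an optimization model, in which the portfolio must dominate a reference return in the second order. They proved that the Lagrange multiplier of this constraint is a concave utility function. The functions they computed had irregular shapes, and they remarked that one could hardly guess them. When the portfolio is rebalanced many times, the scenario tree grows exponentially, and it becomes important to know what the solution and the multiplier look like.

Explicit answers are known for complete markets. There the cheapest way to obtain a distribution is to order wealth against the pricing kernel (Dybvig [7]); see [17] for utility maximization under dominance constraints. For incomplete or constrained markets the price has dual characterizations [3, 12], which leave an optimization over pricing kernels to be solved.

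Another line of research concerns long horizons. Turnpike theorems [9, 11] start from a given utility function that resembles a power at large wealth. Pham [14], Stutzer [16], and Hata, Nagai and Sheu [10] connect power utility with the exponential rate of a single tail probability. Dominance between long sums or products with two fixed distributions is studied in [1, 13], and for lognormal wealth in [18]. A dominance constraint asks for more: one dynamic strategy must meet a condition at every level of wealth.

In this paper we solve the problem asymptotically, for i.i.d. returns with bounded logarithms and polyhedral constraints. Let $g(\lambda)$ be the one-period loss, in logarithmic certainty equivalent, of an investor with utility $w^\lambda/\lambda$ who holds the reference instead of the best portfolio. Let $\Delta$ be the minimum of $g$, over $\lambda\le1$ for second order dominance and over all $\lambda$ for first order dominance. Theorem 1 shows that the price of dominance is $e^{-H\Delta+O(\sqrt H)}$.

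Our main result, Theorem 2, requires the nondegeneracy conditions (A1)–(A3) of Section 5. It states that the price is
$$(K+o(1))\,e^{-H\Delta},$$
with an explicit constant $K$ computed from one-period data. It also shows that the optimal initial portfolio converges to a power-optimal one, although no utility function was specified. If (A1) holds over all powers, the nonconvex first order problem has the same asymptotic value as the convex second order problem. Under the conditions for second order, Theorem 3 shows that every sequence of multipliers has, on the scale $\sqrt H$ of logarithmic wealth, the curvature of a power function with an explicit Gaussian weight. I know of no earlier formula of this precision for incomplete markets.

The proofs use several known ideas: exponential tilting with local limit theorems [2, 15], the power transformation of Zariphopoulou [19], the combination of solutions for different levels as in Goel and Meyerson [8], and Cover's mixture of portfolios [5].

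## 2 The portfolio problem

Let $R^1,R^2,\dots$ be i.i.d. vectors of gross returns of $n$ assets, and let $X\subset\{x\in\mathbb R^n:\sum_jx_j=1\}$ be a nonempty polytope. We write $R^t(x)=\langle R^t,x\rangle$ and omit $t$ when only the distribution matters. The reference wealth is $Y_H=y_1\cdots y_H$, where the $y_t$ are independent copies of a random variable $y$. Throughout the paper we assume that for some $b>0$, almost surely,
$$e^{-b}\le y\le e^b,\qquad e^{-b}\le R(x)\le e^b\quad\text{for all }x\in X.$$

A *strategy* selects $x_t\in X$ as a measurable function of $R^1,\dots,R^{t-1}$. It turns capital $c$ into $cW_H$, where $W_H=\prod_{t\le H}R^t(x_t)$. Since $X$ is convex, dividing the capital among several strategies gives a strategy again.

For a positive random variable $V$ with bounded logarithm let
$$C_\lambda(V)=\lambda^{-1}\log\mathbb E[V^\lambda].$$
This is the logarithmic certainty equivalent for $u_\lambda(w)=w^\lambda/\lambda$. Its limits at $\lambda=-\infty,0,\infty$ are the essential infimum, the mean and the essential supremum of $\log V$. We call $x\in X$ *$\lambda$-optimal* if it maximizes $C_\lambda(R(x))$. This function is Lipschitz in $x$, uniformly in $\lambda$. Hence the *gap*
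$$g(\lambda)=\max_{x\in X}C_\lambda(R(x))-C_\lambda(y)$$
is continuous on $[-\infty,\infty]$. We also put
$$\Lambda_x(\lambda)=\log\mathbb E[R(x)^\lambda],\qquad \Lambda_Y(\lambda)=\log \mathbb E[y^\lambda],\qquad \Lambda(\lambda)=\lambda\max_{x\in X}C_\lambda(R(x)),$$
so that $\Lambda(\lambda)-\Lambda_Y(\lambda)=\lambda g(\lambda)$. On $(0,\infty)$ the function $\Lambda=\max_x\Lambda_x$ is convex, and by Danskin's theorem
$$\partial\Lambda(\lambda)=\operatorname{conv}\{\Lambda_x'(\lambda):x\text{ is $\lambda$-optimal}\}.\tag{1}$$

A *switching strategy* uses one fixed portfolio in the first $k$ periods and another one afterwards. Let $U_H$ be the wealth obtained by spreading a unit of capital over these strategies, with weight $1/((k+1)(k+2))$ on $k\ge0$ and with the two portfolios independent and uniform on $X$. This rule uses neither the horizon nor the distributions. For every switching strategy,
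$$U_H\ge e^{-2}(H+2)^{-2n}\,W_H.\tag{2}$$
Indeed, as in [4], the set $\frac{H}{H+1}x+\frac1{H+1}X$ has relative volume at least $(H+1)^{1-n}$. Over at most $H$ periods each of its points earns at least $1/e$ times the wealth of $x$. Applying this before and after the switch gives (2).

## 3 Stochastic dominance

Let $V$ and $Y$ be positive random variables. We write $V\succeq_1Y$ if $\mathbb P\{V\ge\eta\}\ge\mathbb P\{Y\ge\eta\}$ for all $\eta$. We write $V\succeq_2Y$ if $F_2(V;\eta)\le F_2(Y;\eta)$ for all $\eta$, where $F_2(V;\eta)=\mathbb E[(\eta-V)_+]$. The first relation implies $\mathbb E[u(V)]\ge\mathbb E[u(Y)]$ for nondecreasing $u$, and the second implies it for nondecreasing concave $u$. Moreover, $\succeq_1$ implies $\succeq_2$.

We shall examine one level at a time. Define
$$\chi_1(t)=\mathbf 1_{\{t\ge0\}},\qquad\chi_2(t)=\min(e^t,1).$$
For a fixed order $i\in\{1,2\}$ we say that $V$ *covers $Y$ at level* $a\in\mathbb R$ if
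$$\mathbb E[\chi_i(\log V-a)]\ge\mathbb E[\chi_i(\log Y-a)].$$
This is the inequality defining $\succeq_i$ at $\eta=e^a$, and it is preserved when $V$ increases. Consequently, if every level is covered by one of several accounts, their sum dominates $Y$.

## 4 The dominance-constrained problem

The *price of dominance* of order $i$ is
$$\pi_i(H)=\inf\{c>0:\ cW_H\succeq_iY_H\ \text{for some strategy}\}.\tag{3}$$
An investor who sets aside slightly more than this amount can satisfy the constraint and use the remaining capital for any objective. Define
$$\Gamma_1=[-\infty,\infty],\qquad\Gamma_2=[-\infty,1],\qquad\Delta_i=\min_{\lambda\in\Gamma_i}g(\lambda),\qquad h=1+2b\sqrt H.$$

**Proposition 1** *For every $i\in\{1,2\}$ and $a,d\in\mathbb R$ there exist a switching strategy and $\lambda\in\Gamma_i$ such that:*

(i) *if $g(\lambda)\ge d$, then $V=e^{6h-Hd}W_H$ covers $Y_H$ at level $a$;*

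(ii) *either $\lambda=\pm1/h$, or $\lambda$ is an end point of $\Gamma_i$, or $|a-H\Lambda_Y'(\lambda)|\le2h$, or $\lambda>0$ and $a+Hd-3h\in H\partial\Lambda(\lambda)$.*

**Proof.** Let $S$ be a sum of $H$ independent variables with values in $[-b,b]$. Let $M(\lambda)$ be its mean under the measure with density $e^{\lambda S}/\mathbb E[e^{\lambda S}]$. The variance under this measure equals $M'(\lambda)$ and is at most $h^2/4$. Chebyshev's inequality under this measure gives
$$\mathbb P\{|S-M(\lambda)|\le h\}\ge\tfrac34\,\mathbb E[e^{\lambda S}]\,e^{-\lambda M(\lambda)-|\lambda|h}.\tag{4}$$
We consider two cases.

*Case 1:* $a\le H\Lambda_Y'(0)+2h$. Put $a_0=a-h-\log2$. If $a_0\le HC_{-\infty}(y)$, take $\lambda=-\infty$ and hold a $\lambda$-optimal portfolio. Then $g(\lambda)\ge d$ implies $V\ge e^a$.

Otherwise take $\lambda=-1/h$ if $H\Lambda_Y'(-1/h)\le a_0$, and take $\lambda<-1/h$ with $H\Lambda_Y'(\lambda)=a_0$ if not. Then (ii) holds, and $a-3h\le H\Lambda_Y'(\lambda)\le a_0$. By (4),
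$$\mathbb P\{Y_H\le e^a/2\}\ge\tfrac34e^{H\Lambda_Y(\lambda)+|\lambda|(a-4h)}.$$
Hold a $\lambda$-optimal portfolio. If $g(\lambda)\ge d$, Markov's inequality for $V^\lambda$ and the bound $|\lambda|h\ge1$ yield
$$\mathbb P\{V<e^a\}\le e^{H\Lambda_Y(\lambda)+|\lambda|(a-6h)}\le\tfrac12\mathbb P\{Y_H\le e^a/2\}.$$
This proves (i), because $\frac12\mathbf 1_{\{t\le-\log2\}}\le1-\chi_i(t)\le\mathbf 1_{\{t<0\}}$.

*Case 2:* $a>H\Lambda_Y'(0)+2h$. Put $a_1=a+Hd-3h$, and minimize the convex function $H\Lambda(\lambda)-\lambda a_1$ over finite $\lambda\in\Gamma_i$ with $\lambda\ge1/h$. If there is no minimizer, then $i=1$ and the function decreases, and we take $\lambda=\infty$. In this situation $g(\infty)\ge d$ implies $HC_\infty(y)\le a_1-Hd<a$, so the level is covered trivially.

Now let $\lambda$ be a minimizer. Then (ii) holds. We shall use only $\lambda$-optimal portfolios, so $S=\log W_H$ satisfies $\mathbb E[e^{\lambda S}]=e^{H\Lambda(\lambda)}$. Also $\log V-a=S-a_1+3h$.

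If $\lambda=1/h$, formula (1) provides a portfolio with $M(\lambda)\ge a_1$. Hence $\mathbb E[S]\ge a_1-h/4$ and $\mathbb P\{V\ge e^a\}\ge3/4$. On the other hand, Chebyshev's inequality gives $\mathbb E[\chi_i(\log Y_H-a)]\le1/4+e^{-h}<3/4$.

If $\lambda$ is an interior minimizer, we use (1) to choose two portfolios and a switching time with $a_1-h\le M(\lambda)\le a_1$. This is possible because moving the switch by one period changes $M(\lambda)$ by at most $2b\le h$. On the event in (4) we then have $\chi_i(\log V-a)=1$. If $i=2$ and $\lambda=1$, we choose a portfolio with $M(1)\le a_1$. On the event in (4) we then have $\chi_2(\log V-a)\ge e^{M(1)-a_1}$. In both situations, if $g(\lambda)\ge d$,
$$\mathbb E[\chi_i(\log V-a)]\ge\tfrac34e^{H\Lambda(\lambda)-\lambda a_1-\lambda h}\ge\tfrac34e^{2\lambda h}\,e^{H\Lambda_Y(\lambda)-\lambda a}.$$
Since $\lambda h\ge1$ and $\chi_i(t)\le e^{\lambda t}$, the right side is at least $\mathbb E[\chi_i(\log Y_H-a)]$. $\square$

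**Theorem 1** *For $i=1,2$ and every $H\ge1$,*
$$e^{-H\Delta_i}\le\pi_i(H)\le e^{2+6h}(H+2)^{2n}\,e^{-H\Delta_i}.$$
*The capital on the right side suffices when it is invested in $U_H$.*

**Proof.** Successive conditioning gives $C_\lambda(cW_H)\le\log c+H\max_xC_\lambda(R(x))$. Dominance implies $C_\lambda(cW_H)\ge HC_\lambda(y)$ for $\lambda\in\Gamma_i$, and the lower bound follows. The upper bound follows from (2) and Proposition 1 with $d=\Delta_i$. $\square$

Suppose that $y=R(z)$ for some $z\in X$, so that $g\ge0$. Theorem 1 then gives an alternative. If $z$ is $\lambda$-optimal for some $\lambda\in\Gamma_i$, then $\pi_i(H)=1$ for every $H$. Otherwise the price decreases exponentially, and $U_H\succeq_iY_H$ for all large $H$.

## 5 Optimality and Duality

From now on we fix $i$, write $\Delta=\Delta_i$, and make the following assumptions.

**(A1)** The gap attains its minimum over $\Gamma_i$ at a single point $\gamma$. This point lies in $(-\infty,0)\cup(0,1)$, and $g''(\gamma)>0$.

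**(A2)** Distinct portfolios in $X$ have distinct random returns, so the $\gamma$-optimal portfolio $\hat x$ is unique. It lies in the relative interior of the face $\hat X$ of $X$ on which $x\mapsto\mathbb E[R(\hat x)^{\gamma-1}R(x)]$ is maximal.

**(A3)** Neither $\log R(\hat x)$ nor $\log y$ is concentrated on an arithmetic progression.

Condition (A2) is strict complementarity, and it allows active constraints. Proposition 2 will show that it makes $g$ smooth near $\gamma$.

Let $\mathbb Q$ be the measure under which the periods are i.i.d., each with density $R(\hat x)^\gamma e^{-\Lambda(\gamma)}$. Define
$$m=\mathbb E_{\mathbb Q}[\log R(\hat x)],\qquad\ell=\log R(\hat x)-m,\qquad\sigma^2=\mathbb E_{\mathbb Q}[\ell^2],\qquad s^2=\Lambda_Y''(\gamma).$$
Let $L$ be the linear space parallel to $\hat X$. For $v\in L$ the variable $N_v=R(v)/R(\hat x)$ has $\mathbb Q$-mean zero. Let $N=N_{\hat v}$ be the orthogonal projection of $\ell$ on $\{N_v:v\in L\}$ in $L^2(\mathbb Q)$. The number
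$$r^2=\mathbb E_{\mathbb Q}[N^2]/\sigma^2\in[0,1]$$
is the share of the variance of $\ell$ that can be hedged. We put
$$p=\gamma+\frac{\gamma^2r^2}{1-\gamma},\qquad q=\gamma+\frac{1-\gamma}{r^2},\qquad\omega^2=\frac{r^2\sigma^2s^2}{(1-\gamma)\,g''(\gamma)},$$
$$K=\Big(\frac\sigma s\Big)^{1/\gamma}\Big(\frac\omega\sigma\Big)^{1/q}.\tag{5}$$
If $r=0$, we set $q=\infty$ and omit the last factor. The numbers $p$ and $\gamma$ have the same sign, $q\ge1$, and $1/p+1/q=1/\gamma$.

**Proposition 2** *Let $\ell_x=\log R(x)-m$ and $\Psi(x,\theta,\beta)=C_\gamma\big(R(x)\exp(\theta\ell_x+\beta\ell_x^2)\big)$. Near $(\theta,\beta)=(0,0)$ the maximizer of $\Psi$ over $X$ is unique and smooth in $(\theta,\beta)$, and*
$$\max_{x\in X}\Psi(x,\theta,\beta)=\frac{\Lambda(\gamma)}\gamma+\frac{p\sigma^2}2\theta^2+\sigma^2\beta+O(|\theta|^3+|\theta\beta|+\beta^2).\tag{6}$$
*In particular, $\Lambda$ is smooth near $\gamma$, with $\Lambda'(\gamma)=m$ and $\Lambda''(\gamma)=p\sigma^2/\gamma>0$.*

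**Proof.** For small $(\theta,\beta)$ every maximizer is close to $\hat x$, and it maximizes over $X$ the linear form given by its own gradient. This form is close to the one defining $\hat X$. Since $X$ is a polytope, the maximizer belongs to $\hat X$, and hence to its relative interior.

For $v\in L$, expansion of the cumulants under $\mathbb Q$ gives
$$\Psi(\hat x+v,\theta,0)=\frac{\Lambda(\gamma)}\gamma-\frac12\mathbb E_{\mathbb Q}[N_v^2]+\frac\gamma2\mathbb E_{\mathbb Q}[(N_v+\theta\ell)^2]+O\big((|v|+|\theta|)^3\big).$$
The Hessian in $v$ is the form $-(1-\gamma)\mathbb E_{\mathbb Q}[N_v^2]$, which is negative definite. The implicit function theorem gives uniqueness and smoothness. The quadratic part is maximal at $N_v=\gamma\theta N/(1-\gamma)$, where it equals $p\sigma^2\theta^2/2$. Together with $\partial_\beta\Psi(\hat x,0,0)=\sigma^2$ this proves (6). The last assertion follows from the identity $\max_x\Psi(x,\theta,0)=\Lambda(\gamma+\gamma\theta)/\gamma-\theta m$. $\square$

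Replacing $y$ by $e^\Delta y$ multiplies the price by $e^{H\Delta}$ and leaves $K$ unchanged. In Propositions 3–5 and in all remaining proofs we therefore assume that $\Delta=0$, enlarging $b$ if necessary. Since $g(\gamma)=g'(\gamma)=0$, we have
$$\Lambda_Y(\gamma)=\Lambda(\gamma),\qquad\Lambda_Y'(\gamma)=m,\qquad\gamma^2g''(\gamma)=p\sigma^2-\gamma s^2.\tag{7}$$

Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2$. For positive $\phi$ write $\|\phi\|_\lambda=(\int\phi^\lambda\varphi_\sigma)^{1/\lambda}$, also when $\lambda<0$, and $\|\phi\|_\infty=\sup\phi$. Define
$$\Theta=(\varphi_s/\varphi_\sigma)^{1/\gamma}.$$
If $r>0$, then $q/\gamma=p/(p-\gamma)$, and (7) gives $\frac q\gamma(s^{-2}-\sigma^{-2})+\sigma^{-2}=\omega^{-2}$. Therefore
$$\Theta^q\varphi_\sigma=K^q\varphi_\omega.\tag{8}$$
If $r=0$, then (7) gives $\Theta(z)=K\exp(-g''(\gamma)z^2/(2\sigma^2s^2))$. In both cases $K=\|\Theta\|_q$. Since $\|\Theta\|_\gamma=1$, we have $K\ge1$, with equality exactly when $s=\sigma$.

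We obtain lower bounds on the price from the utility functions
$$u_{H,f}(w)=\frac{w^\gamma}\gamma\exp\Big(\gamma f\Big(\frac{\log w-Hm}{\sqrt H}\Big)\Big),\qquad f\in C_c^\infty(\mathbb R).\tag{9}$$
Let $D(x)=C_\gamma(R(\hat x))-C_\gamma(R(x))\ge0$.

**Proposition 3** *For large $H$ the function $u_{H,f}$ is increasing and concave. Suppose that capitals $c_H$ and strategies with initial portfolios $x_1^H$ satisfy $\mathbb E[u_{H,f}(c_HW_H)]\ge\mathbb E[u_{H,f}(Y_H)]$ for large $H$. Then*
$$\liminf_{H\to\infty}\,c_He^{-D(x_1^H)}\ge K(f):=\frac{\|e^f\Theta\|_\gamma}{\|e^f\|_p}.$$
*Moreover, $\sup_fK(f)\ge K$.*

**Proof.** The first and second derivatives of $u_{H,f}$ with respect to $\log w$ equal $w^\gamma e^{\gamma f}$ multiplied by $1+o(1)$ and $\gamma+o(1)$, respectively, uniformly in $w$. Since $\gamma<1$, the first assertion follows.

Let $\zeta$ be standard normal, and define
$$F(\tau,z)=p^{-1}\log\mathbb E\big[\exp\big(pf(z+\sigma\sqrt{1-\tau}\,\zeta)\big)\big],\qquad0\le\tau\le1.$$
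This function and its derivatives are bounded. Since $e^{pF}$ solves the backward heat equation,
$$F_\tau+\tfrac12\sigma^2F_{zz}+\tfrac12p\sigma^2F_z^2=0.\tag{10}$$
Put $J_t(w)=u_\gamma\big(we^{F(t/H,z)}\big)$, where $z=(\log w-tm)/\sqrt H$. Thus $J_H=u_{H,f}$. If portfolio $x$ is used in period $t+1$, then $z$ changes to $z+\ell_x/\sqrt H$. Taylor's formula yields, uniformly in $t$, $w$ and $x$,
$$\mathbb E[J_{t+1}(wR(x))]=u_\gamma\Big(w\exp\Big[F+\frac{F_\tau}H+\Psi\Big(x,\frac{F_z}{\sqrt H},\frac{F_{zz}}{2H}\Big)+O(H^{-3/2})\Big]\Big).$$
By (6) and (10), the expression in square brackets is at most $F+\Lambda(\gamma)/\gamma+O(H^{-3/2})$. In the first period we use instead its value $F+\Lambda(\gamma)/\gamma-D(x_1^H)+O(H^{-1/2})$. The function $u_\gamma$ is increasing and homogeneous, so iteration gives
$$\mathbb E[u_{H,f}(c_HW_H)]\le e^{H\Lambda(\gamma)}u_\gamma\Big(c_H\exp\Big[F\Big(0,\frac{\log c_H}{\sqrt H}\Big)-D(x_1^H)+O(H^{-1/2})\Big]\Big).$$
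By (7) and the central limit theorem for the tilted distribution of $\log Y_H$,
$$\mathbb E[u_{H,f}(Y_H)]=e^{H\Lambda(\gamma)}u_\gamma\big(\|e^f\Theta\|_\gamma+o(1)\big).$$
Comparison shows that $c_H$ is bounded away from zero. As $D$ is bounded, only subsequences with bounded $c_H$ matter. Along them $\exp F(0,\log c_H/\sqrt H)\to\|e^f\|_p$, which proves the inequality.

Suppose that $r>0$, and take the quadratic function
$$f=(q/p)\log\Theta.\tag{11}$$
Then $e^{pf}=(e^f\Theta)^\gamma=\Theta^q$, and so $K(f)=K^{q(1/\gamma-1/p)}=K$. If $r=0$, then $p=\gamma$, and $f(z)=-\kappa z^2/\gamma$ gives $K(f)\to\Theta(0)=K$ as $\kappa\to\infty$. To obtain compact support, multiply $f$ by smooth cutoff functions with values in $[0,1]$ that tend to 1. Both integrals in $K(f)$ converge by dominated convergence. $\square$

## 6 Splitting

To match the lower bound we split the capital. One account covers the levels $a=Hm+z\sqrt H$ with bounded $z$. Accounts of small total value cover all other levels.

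Let $\tilde\chi=\chi_i$ if $\gamma>0$, and $\tilde\chi=\chi_i-1$ if $\gamma<0$. Covering can be tested with $\tilde\chi$ in place of $\chi_i$. For $\lambda$ in a small closed neighborhood $I$ of $\gamma$ put $k_\lambda(t)=e^{-\lambda t}\tilde\chi(t)$. These functions are piecewise continuous, satisfy $\gamma k_\lambda\ge0$, and decay exponentially at $\pm\infty$, uniformly in $\lambda\in I$. If $\mathbb E_\lambda$ denotes expectation after tilting by $e^{\lambda S}$, then
$$\mathbb E[\tilde\chi(S+\log c-a)]=c^\lambda e^{-\lambda a}\,\mathbb E[e^{\lambda S}]\;\mathbb E_\lambda[k_\lambda(S+\log c-a)].\tag{12}$$

**Proposition 4** *For every $\varepsilon>0$ there exists $A$ such that, for all large $H$, some strategy with capital $\varepsilon$ covers $2Y_H$ at all levels with $|a-Hm|\ge A\sqrt H$.*

**Proof.** For $\lambda\in I$ let $S$ be either $\log Y_H$ or the logarithmic wealth of the $\lambda$-optimal portfolio. Then $\mathbb E_\lambda[S]$ equals $H\Lambda_Y'(\lambda)$ or, by the envelope theorem, $H\Lambda'(\lambda)$. If $I$ is small, the tilted one-period variances are bounded away from zero.

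By the Berry–Esseen theorem, every unit interval has tilted probability $O(H^{-1/2})$. Every interval of a sufficiently large fixed length, lying within $3\sqrt H$ of the mean, has tilted probability at least a positive constant times $H^{-1/2}$. Furthermore, $|k_\lambda|$ is bounded away from zero on some interval of that length. Hence there is $B$ such that, for large $H$ and all $\lambda\in I$,
$$\big|\mathbb E_\lambda[k_\lambda(S-a)]\big|\le\frac B{\sqrt H}\quad\text{for all }a,$$
$$\big|\mathbb E_\lambda[k_\lambda(S-a)]\big|\ge\frac1{B\sqrt H}\quad\text{if }|a-\mathbb E_\lambda[S]|\le2\sqrt H.$$

Choose $B_1$ with $(B_1/2)^{|\lambda|}\ge B^2$ on $I$, and invest $B_1e^{-Hg(\lambda)}$ in the $\lambda$-optimal portfolio. If $\gamma>0$, apply the lower estimate to this account and the upper estimate to $2Y_H$. If $\gamma<0$, exchange their roles. By (12), for large $H$ the account covers $2Y_H$ whenever $|a-H\alpha(\lambda)|\le\sqrt H$, where
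$$\alpha=\Lambda'-g\quad\text{if }\gamma>0,\qquad\alpha=\Lambda_Y'\quad\text{if }\gamma<0.$$

We have $\alpha(\gamma)=m$ and $\alpha'(\gamma)>0$. By (A1) there exist $\delta,\kappa>0$ such that $\alpha(I)\supset[m-2\delta,m+2\delta]$ and $g\ge\kappa(\alpha-m)^2$ on $I$. Let $A$ be a positive integer. For each integer $l$ with $A\le|l|\le2\delta\sqrt H$, open the account with $\alpha(\lambda)=m+l/\sqrt H$. These accounts cover all levels with $A\sqrt H\le|a-Hm|\le\delta H$. Their total capital is at most $B_1\sum_{|l|\ge A}e^{-\kappa l^2}$, which is less than $\varepsilon/2$ for large $A$.

It remains to cover the levels with $|a-Hm|>\delta H$. By (A1), the set $\{\lambda\in\Gamma_i:g(\lambda)<d\}$ shrinks to $\gamma$ as $d\downarrow0$. Choose $d\in(0,\delta/4)$ so that this set lies in $I$, and so that $\Lambda'$ and $\Lambda_Y'$ differ from $m$ by at most $\delta/4$ on it. Apply Proposition 1 at level $a-\log2$. For large $H$, property (ii) excludes $g(\lambda)<d$. By (i) and (2), the capital $2e^{2+6h-Hd}(H+2)^{2n}$ invested in $U_H$ covers $2Y_H$ at all these levels. This capital tends to zero. $\square$

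For the central levels we need Stone's local limit theorem [15]. If $S_H$ is a sum of $H$ i.i.d. nonlattice variables with mean zero and variance $\sigma^2$, then
$$\sup_{a\in\mathbb R}\Big|\sqrt H\,\mathbb E[k(S_H-a)]-\varphi_\sigma(a/\sqrt H)\int k\Big|\to0\tag{13}$$
whenever $k$ is the indicator of a bounded interval. Approximation by step functions and the uniform bound for unit intervals extend (13) to $k=k_\gamma$.

Put $E_H(a)=H^{-1/2}e^{H\Lambda(\gamma)-\gamma a}\int k_\gamma$. This number has the sign of $\gamma$. By (7), (12) and (13), for $a=Hm+z\sqrt H$,
$$\mathbb E[\tilde\chi(\log(cY_H)-a)]=E_H(a)\big((c\,\Theta(z))^\gamma\varphi_\sigma(z)+o(1)\big),\tag{14}$$
uniformly for bounded $z$ and $\log c$.

**Proposition 5** *Let $j:\mathbb R\to\mathbb R$ be bounded and continuous, let $c>\|\Theta e^j\|_q$, and let $A>0$. For all large $H$, some strategy with capital $c$ covers $e^{j(z)}Y_H$ at level $Hm+z\sqrt H$, simultaneously for all $|z|\le A$.*

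**Proof.** If $r=0$, hold $\hat x$. Its wealth satisfies (14) with $\Theta$ replaced by 1. The claim follows because $c>\sup\Theta e^j$ and $w\mapsto E_H(a)w^\gamma$ is increasing.

Let $r>0$. Choose a smooth function $\psi$, constant outside a compact set, such that
$$e^\psi>\Theta e^j\ \text{ on }[-A,A],\qquad\|e^\psi\|_q<c.\tag{15}$$
Fix $\tau_1\in(0,1)$, and for $\tau\le\tau_1$ define
$$G(\tau,z)=q^{-1}\log\mathbb E\big[\exp\big(q\psi(z+\sigma\sqrt{\tau_1-\tau}\,\zeta)\big)\big],\qquad\vartheta=G_z/r^2.$$
The function $\vartheta$ is bounded and Lipschitz, and $G$ satisfies (10) with $q$ in place of $p$.

Let $\ell_t$ and $N_t$ be the values of $\ell$ and $N$ in period $t$. Put $Z_t^H=H^{-1/2}(\ell_1+\dots+\ell_t)$ and $H_1=\lfloor\tau_1H\rfloor$. Use the portfolios
$$x_t=\hat x+H^{-1/2}\vartheta_t\hat v,\qquad\vartheta_t=\vartheta\big((t-1)/H,Z^H_{t-1}\big),\qquad t\le H_1,\tag{16}$$
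and hold $\hat x$ afterwards. By (A2) these portfolios belong to $X$ for large $H$. We obtain
$$W_H=\rho_H\prod_{t\le H}R^t(\hat x),\qquad\rho_H=\prod_{t\le H_1}\big(1+H^{-1/2}\vartheta_tN_t\big).$$
The variables $N_t$ are bounded and centered under $\mathbb Q$, so $\mathbb E_{\mathbb Q}[\rho_H^{2\gamma}]\le(1+O(1/H))^H$. Thus the family $\rho_H^\gamma$ is uniformly integrable.

By Donsker's theorem, the rescaled partial sums of $(\ell_t,N_t)$ converge under $\mathbb Q$ to a Brownian motion $(Z,\,r^2Z+Z')$. Here $Z$ and $Z'$ are independent, with variances $\sigma^2$ and $r^2(1-r^2)\sigma^2$ per unit time. Freezing $\vartheta_t$ on the intervals of a fine partition of $[0,\tau_1]$ changes $H^{-1/2}\sum\vartheta_tN_t$ and $H^{-1}\sum\vartheta_t^2N_t^2$ by amounts that are small in $L^2$, uniformly in large $H$. Hence $(Z^H_{H_1},\log\rho_H)$ converges in distribution to $(Z_{\tau_1},\log\rho)$, where
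$$\log\rho=\int_0^{\tau_1}\vartheta\,d(r^2Z+Z')-\frac{r^2\sigma^2}2\int_0^{\tau_1}\vartheta^2\,d\tau$$
and $\vartheta$ is evaluated at $(\tau,Z_\tau)$. Given the path of $Z$, the integral against $Z'$ is normal. The definition of $q$ and Itô's formula give
$$\mathbb E[\rho^\gamma\mid Z]=\exp\Big(\gamma\int_0^{\tau_1}G_z\,dZ-\frac{\gamma q\sigma^2}2\int_0^{\tau_1}G_z^2\,d\tau\Big)=e^{\gamma(\psi(Z_{\tau_1})-G(0,0))}.\tag{17}$$

Let $S=\sum_{t\le H}\log R^t(\hat x)$ and $a=Hm+z\sqrt H$. Changing the measure to $\mathbb Q$, we have
$$\mathbb E[\tilde\chi(\log(cW_H)-a)]=e^{H\Lambda(\gamma)-\gamma a}\,\mathbb E_{\mathbb Q}\big[(c\rho_H)^\gamma k_\gamma(S+\log(c\rho_H)-a)\big].$$
Condition on the first $H_1$ periods, which determine $\rho_H$, and apply (13) to the remaining periods. With $\sigma_1=\sigma\sqrt{1-\tau_1}$, the last expression becomes
$$E_H(a)\Big(\mathbb E_{\mathbb Q}\Big[(c\rho_H)^\gamma\varphi_{\sigma_1}\Big(z-Z^H_{H_1}-\frac{\log(c\rho_H)}{\sqrt H}\Big)\Big]+o(1)\Big).$$
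By weak convergence, uniform integrability and (17), the expected value in this formula tends to
$$c^\gamma e^{-\gamma G(0,0)}\int e^{\gamma\psi(\xi)}\varphi_{\sigma\sqrt{\tau_1}}(\xi)\,\varphi_{\sigma_1}(z-\xi)\,d\xi.$$
The convergence is uniform for $|z|\le A$, because $\varphi_{\sigma_1}$ is Lipschitz. As $\tau_1\uparrow1$, this limit tends uniformly to $(ce^{\psi(z)}/\|e^\psi\|_q)^\gamma\varphi_\sigma(z)$. By (15), $ce^\psi/\|e^\psi\|_q>\Theta e^j$ on $[-A,A]$. Comparison with (14) proves the claim, if we first take $\tau_1$ close to 1 and then $H$ large. $\square$

Identity (17) explains the role of incompleteness. In general the factor $e^{\psi(Z)}$ cannot be replicated. Dominance depends only on its conditional mean of order $\gamma$, and this can be matched at the cost $\|e^\psi\|_q$.

**Theorem 2** *Assume that* (A1)–(A3) *hold for the order $i\in\{1,2\}$. Then, with $K$ given by* (5),
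$$\lim_{H\to\infty}e^{H\Delta}\pi_i(H)=K.$$
*If $c_HW_H\succeq_iY_H$ and $c_H/\pi_i(H)\to1$, then the initial portfolios of these strategies converge to $\hat x$. If the assumptions hold for $i=1$, then $\pi_1(H)/\pi_2(H)\to1$.*

**Proof.** Given $\varepsilon>0$, take $A$ and the strategy from Proposition 4. Add the strategy from Proposition 5 with $j=0$ and $c=K+\varepsilon$. The sum covers $Y_H$ at every level, so $\pi_i(H)\le K+2\varepsilon$ for large $H$.

Conversely, dominance of either order implies the hypothesis of Proposition 3 for every $f$. Hence every sequence of dominating strategies satisfies $\liminf c_He^{-D(x_1^H)}\ge K$. This gives the limit of the price. If $c_H\to K$, it also gives $D(x_1^H)\to0$, and therefore $x_1^H\to\hat x$.

Finally, the assumptions for $i=1$ imply those for $i=2$, with the same $\gamma$, $\Delta$ and $K$. $\square$

## 7 The utility function

Let $i=2$. Following [6], we call a function
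$$u(w)=-\int(\eta-w)_+\,\mu(d\eta)$$
a *multiplier* for (3) if $\mu$ is a finite nonnegative measure with compact support in $(0,\infty)$ and
$$c-\mathbb E[u(cW_H)]+\mathbb E[u(Y_H)]\ge\pi_2(H)\quad\text{for all }c>0\text{ and all strategies}.\tag{18}$$
Suppose that the returns and $y$ have finitely many realizations. With the amounts invested as variables, [6, Proposition 2] turns (3) into a linear program, and a multiplier exists by linear programming duality.

The measure $\mu=-u''$ records the kinks of $u$. We weight each kink by its contribution to $\mathbb E[u(2Y_H)]-\mathbb E[u(Y_H)]$. For a Borel set $B\subset\mathbb R$ define
$$\nu_H(B)=\frac1{\pi_2(H)}\int\mathbf 1_B\Big(\frac{\log\eta-H\Lambda_Y'(\gamma)}{\sqrt H}\Big)\big[F_2(Y_H;\eta)-F_2(2Y_H;\eta)\big]\,\mu(d\eta).$$

**Theorem 3** *Assume* (A1)–(A3) *for $i=2$. For every sequence of multipliers, the measures $\nu_H$ converge weakly, as $H\to\infty$, to*
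$$\frac{2^\gamma-1}\gamma\,\mathcal N(0,\omega^2),$$
*where $\mathcal N(0,0)$ is the unit mass at zero.*

**Proof.** The normalization $\Delta=0$ replaces $u(w)$ by $e^{H\Delta}u(e^{-H\Delta}w)$ and does not change $\nu_H$.

Fix $\varepsilon>0$, take $A$ from Proposition 4, and let $j$ be bounded and continuous. For large $H$, Propositions 4 and 5 give a strategy with capital $\|\Theta e^j\|_q+2\varepsilon$ that covers $e^{j(z)}Y_H$ for $|z|\le A$ and $2Y_H$ for $|z|>A$. Substituting it into (18), we obtain
$$\int_{|z|\le A}\phi_H\,d\nu_H+\nu_H\{|z|>A\}\le\frac{\|\Theta e^j\|_q+2\varepsilon}{\pi_2(H)}-1,\tag{19}$$
where, with $\eta=e^{Hm+z\sqrt H}$,
$$\phi_H(z)=\frac{F_2(Y_H;\eta)-F_2(e^{j(z)}Y_H;\eta)}{F_2(Y_H;\eta)-F_2(2Y_H;\eta)}.$$
By (14), $\phi_H\to(e^{\gamma j}-1)/(2^\gamma-1)$ uniformly on $[-A,A]$. By Theorem 2, $\pi_2(H)\to K$.

For $j=\log2$ we have $\phi_H=1$, so the total masses of $\nu_H$ are bounded. For $j=0$ we have $\phi_H=0$, so $\limsup\nu_H\{|z|>A\}\le2\varepsilon/K$. The sequence is therefore tight. Let $\nu$ be a weak limit point. Passing to the limit in (19), and then letting $\varepsilon\downarrow0$, we get
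$$\int\frac{e^{\gamma j}-1}{2^\gamma-1}\,d\nu\le\frac{\|\Theta e^j\|_q}K-1.$$

Replace $j$ by $tj$, with $t\in\mathbb R$. Both sides vanish at $t=0$. The derivative of the left side there is $\frac\gamma{2^\gamma-1}\int j\,d\nu$. If $r>0$, the derivative of the right side is $\int j\varphi_\omega$, by (8). If $r=0$, it is $j(0)$, because $\Theta$ has its only maximum at zero and vanishes at infinity. The two derivatives must be equal. As $j$ is arbitrary, this identifies $\nu$. $\square$

By (14), the weight of a kink at $\eta$ in the central range is asymptotically proportional to $\eta^{1-\gamma}\varphi_s(z)$. For $r>0$, Theorem 3 thus says that $-u''(\eta)$ is proportional, in the averaged sense of weak convergence, to $\eta^{\gamma-2}\varphi_\omega(z)/\varphi_s(z)$. To leading order, this is the curvature of the function (9) with $f$ given by (11). The positions of individual kinks may remain irregular.

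We close with a class of markets that satisfy the assumptions. Let $X$ be the simplex with $n\ge2$, let one asset have a constant return $R_0$, and let distinct portfolios have distinct returns. Suppose that $x^0$ lies in the relative interior of $X$ and is $\gamma_0$-optimal for some $\gamma_0\in(-\infty,0)\cup(0,1)$.

If $x^0$ is $\lambda$-optimal for a finite $\lambda$, then $\mathbb E[R(x^0)^{\lambda-1}(R_0-R(x^0))]=0$. At $\lambda=\gamma_0$ this shows that $R(x^0)$ takes values on both sides of $R_0$. The condition can be written as $\Lambda_{x^0}(\lambda)-\Lambda_{x^0}(\lambda-1)=\log R_0$, and by strict convexity it holds only at $\gamma_0$. Moving toward the riskless asset improves the worst outcome, and moving away from it improves the best one. So $x^0$ is not optimal for $\lambda=\pm\infty$. Also $r>0$, because $R_0/R(x^0)$ and $\log R(x^0)$ are negatively correlated.

For $y=R(x^0)$ the gap therefore has a unique minimizer on $[-\infty,\infty]$, and $g''(\gamma_0)=r^2\sigma^2/(1-\gamma_0)>0$. Replacing $y$ by $R(z)$, with $z$ close to $x^0$, changes $g$ little, both uniformly and in $C^2$ near $\gamma_0$. Hence (A1) and (A2) hold for both orders and all reference portfolios $z$ in a neighborhood of $x^0$. For these portfolios $\Delta>0$, unless $z$ lies on the curve of power-optimal portfolios. Condition (A3) holds if the risky returns have a joint density. For discrete returns it holds if each of the two logarithmic returns has two differences of realizations with an irrational ratio.

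When one of (A1)–(A3) fails, for example when the gap is smallest at an end point of $\Gamma_i$, Theorem 1 still gives the exponential rate, but we have not determined the finer asymptotics.

## References

[1] G. Aubrun and I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45 (2009), 611–625.

[2] R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, *Annals of Mathematical Statistics* 31 (1960), 1015–1027.

[3] C. Bernard and S. Sturm, Cost-efficiency in incomplete markets, preprint, 2022.

[4] A. Blum and A. Kalai, Universal portfolios with and without transaction costs, *Machine Learning* 35 (1999), 193–205.

[5] T. M. Cover, Universal portfolios, *Mathematical Finance* 1 (1991), 1–29.

[6] D. Dentcheva and A. Ruszczyński, Portfolio optimization with stochastic dominance constraints, manuscript of May 12, 2003; published in *Journal of Banking and Finance* 30 (2006), 433–451.

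[7] P. H. Dybvig, Distributional analysis of portfolio choice, *Journal of Business* 61 (1988), 369–393.

[8] A. Goel and A. Meyerson, Simultaneous optimization via approximate majorization for concave profits or convex costs, *Algorithmica* 44 (2006), 301–323.

[9] P. Guasoni, C. Kardaras, S. Robertson and H. Xing, Abstract, classic, and explicit turnpikes, *Finance and Stochastics* 18 (2014), 75–114.

[10] H. Hata, H. Nagai and S.-J. Sheu, Asymptotics of the probability minimizing a "down-side" risk, *Annals of Applied Probability* 20 (2010), 52–89.

[11] G. Huberman and S. Ross, Portfolio turnpike theorems, risk aversion, and regularly varying utility functions, *Econometrica* 51 (1983), 1345–1361.

[12] E. Jouini and H. Kallal, Efficient trading strategies in the presence of market frictions, *Review of Financial Studies* 14 (2001), 343–369.

[13] X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics, *Econometrica* 92 (2024), 995–1031.

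[14] H. Pham, A large deviations approach to optimal long term investment, *Finance and Stochastics* 7 (2003), 169–195.

[15] C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, *Annals of Mathematical Statistics* 36 (1965), 546–551.

[16] M. Stutzer, Portfolio choice with endogenous utility: a large deviations approach, *Journal of Econometrics* 116 (2003), 365–386.

[17] X. Wang and J. Xia, Expected utility maximization with stochastic dominance constraints in complete markets, *SIAM Journal on Financial Mathematics* 12 (2021), 1054–1111.

[18] J. Xie, L. Sun and W. Zou, Asymptotic fractional-order stochastic dominance with bounded relative risk aversion, arXiv:2607.15317, 2026.

[19] T. Zariphopoulou, A solution approach to valuation with unhedgeable risks, *Finance and Stochastics* 5 (2001), 61–82.
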